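# A short proof of the $U$-statistic characterization of joint distributions

Claude

*Autonomous unpublished manuscript*

**Abstract:** In this paper, we give a short, self-contained proof of the theorem of de la Peña, Ibragimov and Sharakhmetov that represents a joint distribution, absolutely continuous with respect to the product of its marginals, by a sum of degenerate $U$-statistics. The kernels are taken as the coefficients of one polynomial, and degeneracy becomes one identity: integrating out a variable has the same effect as setting the corresponding indeterminate equal to zero. At the vertices of the unit cube, this identity is the consistency condition for marginal densities. Existence, uniqueness and the explicit form of the kernels thus come from a single chain of equivalences.

*Keywords and phrases:* joint distribution, copulas, dependence, $U$-statistics, Hoeffding decomposition, multilinear extension.

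## 1. Introduction

Many models in statistics, economics and finance specify the marginal distributions of random variables (r.v.'s) separately from the dependence among them. This calls for a description of the joint cumulative distribution functions (cdf's) that have prescribed marginals. De la Peña, Ibragimov and Sharakhmetov [2, Theorem 2.1] gave one for all distributions that have a density with respect to the product of their marginals. The density is one plus a sum of degenerate kernels of orders $2,\dots,n$, and the kernels are unique and explicit. Their results on copulas, dependence measures and decoupling are derived from this theorem.

The expansion involved is the decomposition going back to Hoeffding [7], applied to the density. Several approaches to it are available. Efron and Stein [3] established it for functions that need not be symmetric, and van der Vaart [12, Section 11.4] presented it through orthogonal projections. Both assume finite second moments, which the density need not have. The proof in [2] checks the defining properties of a cdf, obtains degeneracy by cancellation in alternating sums, quotes an inversion formula, and proves uniqueness order by order. The shortest earlier route known to us uses products of commuting projections. See de la Peña and Giné [1, Section 3.5] for symmetric kernels, and Kuo, Sloan, Wasilkowski and Woźniakowski [8] for a general framework. Along that route one constructs the kernels, verifies their properties, and then shows that there are no others.

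The present paper replaces these separate verifications by one polynomial identity, which is read once through its coefficients and once through its values. Beyond basic measure theory, the proof uses only the fact that an affine function is determined by its values at $0$ and $1$.

The polynomial itself is familiar. It is the multilinear extension of Owen [11], whose relation to the Möbius transform is treated by Grabisch, Marichal and Roubens [5]. Ferrere, Bousquet, Gamboa and Loubes [4] give a recent account of Hoeffding components as the Möbius transform of a game. The polynomial also describes the action of the noise operator, usually computed after the decomposition has been established (see O'Donnell [10, Section 8.3]). Our contribution is the use of identity (3.2) below to prove the decomposition, an argument that we have not seen elsewhere.

Section 2 states the characterization. Section 3 formulates the chain of equivalences behind it and compares it with the earlier arguments. The Appendix gives the two proofs, which rely on none of the cited works.

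## 2. The characterization of joint distributions of dependent random variables

Let $F_1,\dots,F_n$ be arbitrary one-dimensional cdf's, and let $\xi=(\xi_1,\dots,\xi_n)$ consist of independent r.v.'s with these cdf's. Denote the law of $\xi$ by $\mu$. Put $N=\{1,\dots,n\}$ and, for $S\subseteq N$, write $x_S=(x_i)_{i\in S}$. Inequalities between vectors are coordinatewise.

Let $\mathcal F$ be the class of joint cdf's $F$ that have marginals $F_1,\dots,F_n$ and satisfy $F(x)=\int_{y\le x}G\,d\mu$ for some Borel function $G\ge0$. For $F\in\mathcal F$, let
$$G_T(x_T)=\frac{dF(x_T)}{\prod_{j\in T}dF_j}$$
be the density of the marginal distribution of the coordinates in $T$.

**Theorem 2.1** (de la Peña, Ibragimov and Sharakhmetov [2]). *A function $F:\mathbf R^n\to[0,1]$ belongs to $\mathcal F$ if and only if there are Borel kernels $g_S:\mathbf R^{|S|}\to\mathbf R$, indexed by the sets $S\subseteq N$ with $|S|\ge2$, that have the properties*

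A1 (integrability): $\ E|g_S(\xi_S)|<\infty$,

A2 (degeneracy): $\ E\big(g_S(\xi_S)\mid \xi_{S\setminus\{i\}}\big)=0$ *(a.s.) for each* $i\in S$,

A3 (positivity): $\ U(\xi)\equiv\sum_{|S|\ge2}g_S(\xi_S)\ge-1$ *(a.s.),*

*and for which*
$$F(x)=\int_{y\le x}\big(1+U(y)\big)\,d\mu(y),\qquad x\in\mathbf R^n. \tag{2.1}$$
*Any such kernels are given by*
$$g_S(\xi_S)=\sum_{T\subseteq S,\ |T|\ge2}(-1)^{|S|-|T|}\big(G_T(\xi_T)-1\big)\quad(a.s.). \tag{2.2}$$

**Remark 2.1.** This is the whole of [2, Theorem 2.1], with sets in place of increasing tuples of indices. The marginals may have atoms, and the density is only required to be integrable. Uniform marginals give the characterization of absolutely continuous copulas in [2, Theorem 3.2].

**Remark 2.2.** For distributions with Lebesgue densities, the representation is credited to earlier work of Sharakhmetov in [2, Remark 2.3]. The signed measure $g_N\,d\mu$ is the interaction of Lancaster [9]; see Guella [6] for recent generalizations.

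## 3. From marginals to kernels through one polynomial

From now on, functions of $x$ are regarded as elements of $L^1=L^1(\mu)$, so that equalities between them hold almost everywhere. For $h\in L^1$, let $E_ih$ be the integral of $h$ in the variable $x_i$ against $dF_i$. Let $M_Sh$ be the result of integrating in this way over all the variables outside $S$. By Fubini's theorem, these operations are well defined on $L^1$, and
$$M_Nh=h,\qquad E_iM_Sh=M_{S\setminus\{i\}}h. \tag{3.1}$$

**Definition 3.1.** A family $(g_S)_{S\subseteq N}$ in $L^1$ is called *canonical* if $E_ig_S=0$ for $i\in S$ and $E_ig_S=g_S$ for $i\notin S$.

The second requirement says exactly that $g_S$ has a version that is a real-valued Borel function of $x_S$ alone. Indeed, it gives $g_S=M_Sg_S$, and this integral may be set to $0$ on the null set where it does not converge absolutely. The converse is clear. The first requirement is then the degeneracy condition A2.

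Let $t_1,\dots,t_n$ be indeterminates and put $t^S=\prod_{i\in S}t_i$. Let $e_S\in\{0,1\}^n$ be the indicator vector of $S$. On polynomials in $t$ with coefficients in $L^1$, the operator $E_i$ acts coefficient by coefficient.

**Theorem 3.1.** *Let $h$ and $g_S$, $S\subseteq N$, be arbitrary elements of $L^1$, and put $p(t)=\sum_{S\subseteq N}g_S\,t^S$. The following statements are equivalent.*

(i) *The family $(g_S)$ is canonical and has sum $h$.*

(ii) *$p(e_N)=h$ and*
$$E_i\,p=p\big|_{t_i=0},\qquad i=1,\dots,n. \tag{3.2}$$

(iii) *$p(e_S)=M_Sh$ for all $S\subseteq N$.*

(iv) *For all $S\subseteq N$,*
$$g_S=\sum_{T\subseteq S}(-1)^{|S|-|T|}M_Th. \tag{3.3}$$

The equivalence of (i) and (iv) is the classical Hoeffding decomposition, here in $L^1$. Statement (iii) yields the formula for marginal distributions in [2, Remark 2.1].

**Remark 3.1.** Identity (3.2) has a probabilistic meaning. Let $X$ have density $1+h$ with respect to $\mu$. Independently for each $i$, keep $X_i$ with probability $t_i$ and otherwise replace it by a fresh draw from $F_i$. By (4.1) below, the resulting vector has density $1+p(t)$. The identity says that redrawing the $i$th coordinate afterwards is the same as never keeping it.

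**Remark 3.2.** The argument by commuting projections introduces the $2^n$ operators $Q_S=\prod_{i\in S}(I-E_i)\prod_{i\notin S}E_i$ and makes four computations:

1. Expanding $\prod_i\big(E_i+(I-E_i)\big)$ shows that the $Q_Sh$ add up to $h$.
2. Computing $E_iQ_S$ shows that they form a canonical family.
3. Computing $Q_Sg_T$ for an arbitrary canonical family and all pairs $S,T$ gives uniqueness.
4. Expanding $Q_S$ gives (3.3).

In the proof below, the operators $Q_S$ are not needed, and the two readings of (3.2) take the place of the first three computations. Only the fourth has a counterpart, namely the extraction of a coefficient from (4.1). That step also proves the inversion formula quoted in [2]. The projection argument is itself short, so the gain over it is mainly one of structure: every step is reversible, and neither degeneracy nor uniqueness needs an argument of its own.

## 4. Appendix: Proofs

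*Proof of Theorem 3.1.* A polynomial of degree at most one in each indeterminate is determined by its values at the vertices $e_S$. To see this, apply $q(s)=(1-s)q(0)+s\,q(1)$ to each indeterminate in turn.

(i) $\Leftrightarrow$ (ii). We have $p(e_N)=\sum_S g_S$. The coefficient of $t^S$ on the left of (3.2) is $E_ig_S$. On the right it is $0$ if $i\in S$ and $g_S$ if $i\notin S$.

(ii) $\Leftrightarrow$ (iii). Identity (3.2) holds if and only if it holds at every vertex, that is, if and only if $E_i\,p(e_S)=p(e_{S\setminus\{i\}})$ for all $i$ and $S$. Starting from $p(e_N)=h$ and deleting the indices outside $S$ one at a time, we get (iii). The converse is (3.1).

(iii) $\Leftrightarrow$ (iv). The polynomial
$$\sum_{T\subseteq N}(M_Th)\;t^T\prod_{i\notin T}(1-t_i) \tag{4.1}$$
takes the value $M_Sh$ at $e_S$. Hence (iii) says that $p$ equals (4.1). The coefficient of $t^S$ in (4.1) is the right side of (3.3). $\square$

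*Proof of Theorem 2.1.* Each side of the asserted equivalence makes $F$ the distribution function of a finite measure $(1+h)\,d\mu$ with $h\in L^1$ and $h\ge-1$. Take $h=G-1$ on one side and $h=U$ on the other. We may therefore assume that $F$ has this form. A distribution function determines its measure, so $h$ is unique as an element of $L^1$.

This measure has total mass $1+M_\emptyset h$. By Fubini's theorem, its marginal on the coordinates in $T$ has density $1+M_Th$. Thus $F\in\mathcal F$ if and only if
$$M_Th=0\quad\text{for }|T|\le1. \tag{4.2}$$
On the other hand, a system of kernels satisfying A1–A3 and (2.1) is the same thing as a canonical family with sum $h$ in which
$$g_S=0\quad\text{for }|S|\le1. \tag{4.3}$$

By Theorem 3.1, exactly one canonical family has sum $h$, namely (3.3). In this family $g_\emptyset=M_\emptyset h$ and $g_{\{i\}}=M_{\{i\}}h-M_\emptyset h$. Hence (4.2) and (4.3) are equivalent, which proves the characterization. When they hold, the terms with $|T|\le1$ vanish from (3.3) and $M_Th=G_T-1$ in the others, which gives (2.2). $\square$
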